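\documentclass[11pt]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bussproofs}
\usepackage{url}

\newtheorem{fact}{Fact}

\newcommand{\imply}{\rightarrow}
\newcommand{\mil}{\ensuremath{\mathbf{M}_{\rightarrow}}}
\newcommand{\hd}{\operatorname{hd}}
\newcommand{\arity}{\operatorname{ar}}

\title{An assumption may be needed $2^{\Theta(n^2)}$ times\\ in a normal implicational proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study how many times an assumption has to be used in tree-like normal proofs in Natural Deduction for purely implicational minimal logic. For tautologies with $n$ occurrences of propositional letters, the worst case lies between $2^{n^2/20-O(n)}$ and $2^{n^2/10+O(n\log n)}$. The lower bound holds for formulas that have classical normal proofs using each assumption at most once. For every fixed number of distinct letters, we determine the worst case up to a factor polynomial in $n$. With at most $m+1$ letters, where $m\ge1$ and $x=n/m\to\infty$, it is $\bigl((1+o(1))\,x/(\mathrm{e}\ln x)\bigr)^{mn/2}$. In particular, two letters already force $n^{(1/2-o(1))n}$ uses of a single assumption.
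\end{abstract}

\section{Introduction}\label{intro}

Provability in purely implicational minimal logic (\mil) is PSPACE-complete \cite{Statman}. One source of difficulty in searching for a normal proof is that the same assumption may have to be used repeatedly. Starting from an example of Dowek and Jiang \cite{DowekJiang}, Haeusler \cite{Haeusler} defined tautologies $\varphi_i$ whose normal proofs all use one assumption at least $2^i$ times, although one use suffices in classical logic. Thus no constant bounds the number of uses. It remains to find the right bound as a function of the formula.

We measure the length $n$ of a formula by its number of occurrences of letters. Haeusler's $\varphi_i$ has length $2^{i+2}-2$ and $5i+2$ distinct sub-formulas, so his bound is linear in the length and exponential in the number of sub-formulas. The Fibonacci formulas of \cite[Appendix~C]{GordeevHaeusler} and \cite[Section~4.1]{Redundant} give a bound $2^{\Omega(n)}$ in the length itself, with linearly many letters. In another direction, Je\v{r}\'abek \cite{Jerabek17,Jerabek25}, building on Hrube\v{s} \cite{Hrubes}, proved size lower bounds $2^{n^{\Omega(1)}}$ for \mil{} that hold even for non-normal and dag-like proofs.

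As for upper bounds, the familiar removal of repetitions along branches gives proofs of quadratic height, and hence of size $2^{O(n^2)}$. Buss and Iemhoff \cite{BussIemhoff} showed that quadratic height is both sufficient and necessary in the cut-free intuitionistic Sequent Calculus. A tall proof need not be large, however, and we know of no earlier lower bound for normal proofs in \mil{} that exceeds $c^n$ for every constant $c$.

This article closes the gap between $2^{\Omega(n)}$ and $2^{O(n^2)}$. Let $\mu(n)$ be the least number such that every tautology of length at most $n$ has a normal proof using no assumption more than $\mu(n)$ times. Let $\mu(n,v)$ be the same number for tautologies with at most $v$ distinct letters. We prove
\[
2^{\,n^2/20-O(n)}\;\le\;\mu(n)\;\le\;2^{\,n^2/10+O(n\log n)} .
\]
Our main theorem is more precise and takes the letters into account. Put
\begin{equation}\label{psi}
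\psi(x)=\max_{y\ge 1}\,(x-y)\ln y \qquad (x\ge 1).
\end{equation}
Then, for all $m\ge1$ and $n\ge 6m$,
\[
\frac{m^2}{2}\,\psi\Bigl(\frac nm-5\Bigr)\;\le\;\ln\mu(n,m+1)\;\le\;\frac{m^2}{2}\,\psi\Bigl(\frac nm+20\Bigr).
\]
This determines $\mu(n,m+1)$ up to a polynomial factor when $m$ is fixed. It also gives the first three asymptotic terms of $\ln\mu(n,m+1)$ whenever $m=o(n)$. The lower bounds count the occurrences discharged by a single rule, while the upper bounds hold even for the total number of assumption occurrences.

Section~\ref{logic} fixes the terminology. Section~\ref{examples} explains the formulas through examples and compares minimal with classical logic. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the upper bounds. These concern tree-like normal proofs in the style of Prawitz, as does the main theorem of \cite{Haeusler}. Section~\ref{sequent} shows that our formulas have short proofs in Sequent Calculus, so the choice of system matters.

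\section{Purely implicational minimal logic and its normal proofs}\label{logic}

Formulas are built from propositional letters by $\imply$, which associates to the right. Every formula can be written in exactly one way as
\[
\alpha=\alpha_1\imply\cdots\imply\alpha_r\imply p,
\]
with $r\ge0$ and $p$ a letter. We call $p$ its \emph{head}, $\hd(\alpha)$, and $r$ its \emph{arity}, $\arity(\alpha)$. The \emph{order} of a letter is $0$. If $r>0$, the order of $\alpha$ is one more than the largest order of an $\alpha_i$. The \emph{length} $|\alpha|$ is the number of occurrences of letters in $\alpha$.

Derivations are trees built by the following rules.
\begin{center}
\AxiomC{$[\alpha]$}
\noLine
\UnaryInfC{$\vdots$}
\noLine
\UnaryInfC{$\beta$}
\RightLabel{$\imply$-Intro}
\UnaryInfC{$\alpha\imply\beta$}
\DisplayProof
\qquad\qquad
\AxiomC{$\alpha$}
\AxiomC{$\alpha\imply\beta$}
\RightLabel{$\imply$-Elim}
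\BinaryInfC{$\beta$}
\DisplayProof
\end{center}
A derivation is \emph{from} $\Gamma$ if all its open assumptions belong to $\Gamma$. A \emph{proof} has no open assumptions, and a \emph{tautology} is a formula that has a proof. A derivation is \emph{normal} if no conclusion of an introduction is the major premise of an elimination. Every tautology has a normal proof, and a normal proof ends with an introduction \cite{Prawitz}.

\emph{Long} derivations are the normal derivations generated as follows.
\begin{itemize}
\item A long derivation of a letter $p$ consists of an assumption $\alpha_1\imply\cdots\imply\alpha_r\imply p$, called its \emph{main assumption}, followed by $r$ eliminations whose minor premises $\alpha_1,\dots,\alpha_r$ have long derivations.
\item A long derivation of $\alpha_1\imply\cdots\imply\alpha_r\imply p$, with $r>0$, consists of a long derivation of $p$ followed by $r$ introductions.
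\end{itemize}
The usual $\eta$-expansion turns a normal derivation into a long one (see \cite[Chapter~8]{Hindley}). An expansion step adds one assumption occurrence, discharges it at once, and copies nothing. This gives the following standard fact.

\begin{fact}\label{long}
For every normal derivation there is a long derivation with the same conclusion and the same number of open occurrences of each assumption.
\end{fact}

\begin{definition}
Let $\varphi$ be a tautology. We write $\mu(\varphi)$ for the least $N$ such that $\varphi$ has a normal proof in which every introduction discharges at most $N$ occurrences. We write $\sigma(\varphi)$ for the least total number of assumption occurrences in a normal proof of $\varphi$. The maxima of these numbers over tautologies of length at most $n$ are $\mu(n)$ and $\sigma(n)$. The maxima over those with at most $v$ distinct letters are $\mu(n,v)$ and $\sigma(n,v)$.
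\end{definition}

Clearly $\mu\le\sigma$. We bound $\mu$ from below and $\sigma$ from above. The results therefore also hold if all occurrences of one formula are counted together, wherever they are discharged.

\section{Needing super-exponentially many assumptions}\label{examples}

It is folklore that no repetition is needed with a single letter $p$. Give $p$ the truth value false, so that $\alpha=\alpha_1\imply\cdots\imply\alpha_r\imply p$ is true exactly when some $\alpha_i$ is false. By simultaneous induction, a true $\alpha$ has a long proof, and a false $\alpha$ gives a long derivation of $p$ from one occurrence of $\alpha$, with no rule discharging two occurrences. In the first case we derive $p$ from a false $\alpha_i$. In the second we apply $\alpha$ to proofs of all the $\alpha_i$. Every tautology is true, so $\mu(n,1)=1$ for $n\ge2$.

With two letters the situation changes. Consider
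\[
\beta=A\imply A\imply C,\qquad \zeta_0=A,\qquad \zeta_{j+1}=(\zeta_j\imply C)\imply A .
\]
One use of $\beta$ gives a derivation $\Pi_0$ of $C$ from $\beta$ and $\zeta_0$. Figure~\ref{fig:min} shows how a derivation $\Pi_j$ of $C$ from $\beta$ and $\zeta_j$ yields $\Pi_{j+1}$. The length of $\zeta_j$ grows by two at each step, while the number of occurrences of $\beta$ more than doubles.

\begin{figure}[ht]
{\small
\begin{prooftree}
\AxiomC{$[\zeta_j]^2$}
\noLine
\UnaryInfC{$\Pi_j$}
\noLine
\UnaryInfC{$C$}
\RightLabel{2}
\UnaryInfC{$\zeta_j\imply C$}
\AxiomC{$\zeta_{j+1}$}
\BinaryInfC{$A$}
\AxiomC{$[\zeta_j]^1$}
\noLine
\UnaryInfC{$\Pi_j$}
\noLine
\UnaryInfC{$C$}
\RightLabel{1}
\UnaryInfC{$\zeta_j\imply C$}
\AxiomC{$\zeta_{j+1}$}
\BinaryInfC{$A$}
\AxiomC{$A\imply A\imply C$}
\BinaryInfC{$A\imply C$}
\BinaryInfC{$C$}
\end{prooftree}
}
\caption{The derivation $\Pi_{j+1}$ in \mil}\label{fig:min}
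\end{figure}

The two assumptions have separate roles. The formula $\beta$ makes the derivation branch, and $\zeta_j$ says how often the branching is repeated. If $\beta$ has $d$ premises $A$, each step multiplies the number of occurrences by at least $d$, but the extra length is paid only once. We can also replace $\beta$ by a chain of $m$ such formulas, which gives a factor $d^m$ at each step. The lengths of the two parts add, whereas their effects on the exponent multiply. The chain is a variant of the Fibonacci formulas of \cite{GordeevHaeusler,Redundant}. That the reuse of implications can force branches of quadratic length is known from \cite{BussIemhoff}.

Following \cite{Haeusler}, we can use Peirce's formula to separate minimal from classical logic. Take a new letter $B$ and add the assumption
\[
\pi=(((C\imply B)\imply C)\imply C)\imply C .
\]
Peirce's rule infers $C$ from a derivation of $C$, discharging $C\imply B$. With this rule, $C$ has the normal derivation of figure~\ref{fig:class}, in which each assumption occurs once. We will see that $\pi$ is of no help in \mil.

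\begin{figure}[ht]
{\small
\begin{prooftree}
\AxiomC{$[C\imply B]^1$}
\AxiomC{$[(C\imply B)\imply C]^2$}
\BinaryInfC{$C$}
\RightLabel{Peirce, 1}
\UnaryInfC{$C$}
\RightLabel{2}
\UnaryInfC{$((C\imply B)\imply C)\imply C$}
\AxiomC{$\pi$}
\BinaryInfC{$C$}
\end{prooftree}
}
\caption{A classical derivation of $C$ from $\pi$}\label{fig:class}
\end{figure}

\section{Lower bounds for assumption occurrences in \mil}\label{sec:lower}

We now define the general family and two variants. One contains the classical shortcut, and the other has order at most three. Proposition~\ref{exists} constructs normal proofs of these formulas. Theorem~\ref{lower} shows that no normal proof uses the first assumption fewer times.

\begin{definition}\label{family}
Let $m,d,k\ge1$, and let $A_0,\dots,A_m,B,Q_0,\dots,Q_{k-1}$ be distinct letters. For $1\le i\le m$ and $0\le j<k-1$, put
\begin{align*}
\beta_i&=\underbrace{A_{i-1}\imply\cdots\imply A_{i-1}}_{d\text{ occurrences}}\imply A_i,\\
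\zeta_0&=A_0, & \zeta_{j+1}&=(\zeta_j\imply A_m)\imply A_0,\\
\gamma_0&=Q_0\imply A_0, & \gamma_{j+1}&=Q_{j+1}\imply(Q_j\imply A_m)\imply A_0,\\
\rho&=(A_m\imply B)\imply A_m, & \pi&=(\rho\imply A_m)\imply A_m .
\end{align*}
The three families are
\begin{align*}
\theta_{m,d,k}&=\beta_1\imply\cdots\imply\beta_m\imply\zeta_{k-1}\imply A_m,\\
\theta'_{m,d,k}&=\beta_1\imply\cdots\imply\beta_m\imply\zeta_{k-1}\imply\pi\imply A_m,\\
\theta''_{m,d,k}&=\beta_1\imply\cdots\imply\beta_m\imply\gamma_0\imply\cdots\imply\gamma_{k-1}\imply Q_{k-1}\imply A_m .
\end{align*}
\end{definition}

Their lengths are $m(d+1)+2k$, $m(d+1)+2k+5$ and $m(d+1)+4k$, respectively. The formula $\theta_{m,d,k}$ has $m+1$ letters, and $\theta''_{m,d,k}$ has order at most three. For $0\le i\le m$ and $j\ge0$, define $N(i,j)$ by
\begin{align*}
N(0,0)&=0, & N(1,j)&=1+d\,N(0,j),\\
N(0,j+1)&=N(m,j), & N(i,j)&=d\,N(i-1,j)\quad(i\ge2).
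\end{align*}
Then $N(m,j)=d^{m-1}+d^mN(0,j)$, and so
\[
N(m,k-1)=\sum_{j=1}^{k}d^{\,mj-1}\;\ge\; d^{\,mk-1}.
\]

\begin{proposition}\label{exists}
Each of the three formulas has a normal proof in \mil{} whose last rule discharges exactly $N(m,k-1)$ occurrences of $\beta_1$. With Peirce's rule, $\theta'_{m,d,k}$ has a normal proof in which each assumption occurs at most once.
\end{proposition}

\begin{proof}
We build a long derivation $\Pi_{i,j}$ of $A_i$ from $\beta_1,\dots,\beta_m,\zeta_j$ with $N(i,j)$ occurrences of $\beta_1$. The derivation $\Pi_{0,0}$ is the assumption $A_0$. For $i\ge1$, we obtain $\Pi_{i,j}$ by applying $\beta_i$ to $d$ copies of $\Pi_{i-1,j}$. We obtain $\Pi_{0,j+1}$ by discharging $\zeta_j$ in $\Pi_{m,j}$ and applying $\zeta_{j+1}$ to the result. Introductions below $\Pi_{m,k-1}$ now prove $\theta_{m,d,k}$ and $\theta'_{m,d,k}$.

For $\theta''_{m,d,k}$ we assume $Q_j$ in place of $\zeta_j$. Then $\Pi_{0,0}$ applies $\gamma_0$ to $Q_0$. The derivation $\Pi_{0,j+1}$ applies $\gamma_{j+1}$ to $Q_{j+1}$ and to the result of discharging $Q_j$ in $\Pi_{m,j}$.

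The classical proof is figure~\ref{fig:class} with $C=A_m$, followed by introductions. \qed
\end{proof}

\begin{theorem}\label{lower}
In every normal proof in \mil{} of $\theta_{m,d,k}$, $\theta'_{m,d,k}$ or $\theta''_{m,d,k}$, the last rule discharges at least $N(m,k-1)\ge d^{\,mk-1}$ occurrences of $\beta_1$.
\end{theorem}

\begin{proof}
We treat the first two formulas together. For $0\le j<k$, let
\[
\Delta_j=\{\beta_1,\dots,\beta_m,\pi,\rho\}\cup\{\zeta_l: j\le l<k\}.
\]
We claim that every long derivation of $A_i$ from $\Delta_j$ has at least $N(i,j)$ open occurrences of $\beta_1$. The proof is by induction on the derivation, for all $i$ and $j$ at once. There is nothing to prove if $i=j=0$. Otherwise we look at the main assumption, whose head is $A_i$.
\begin{itemize}
\item Suppose it is $\beta_i$. Its minor premises are derived by $d$ disjoint long derivations of $A_{i-1}$ from $\Delta_j$. These contain at least $d\,N(i-1,j)$ open occurrences of $\beta_1$. When $i=1$, the main assumption is one more.
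\item Suppose it is $\zeta_l$. Then $i=0$ and $l\ge j\ge1$. The minor premise comes from a long derivation of $A_m$ from $\Delta_j\cup\{\zeta_{l-1}\}\subseteq\Delta_{j-1}$. This has at least $N(m,j-1)=N(0,j)$ open occurrences of $\beta_1$. They remain open because $\zeta_{l-1}\ne\beta_1$.
\item Suppose it is $\pi$. Then $i=m$, and the minor premise comes from a smaller long derivation of $A_m$ from $\Delta_j$. The induction hypothesis applies, and discharging $\rho$ does not affect $\beta_1$.
\item It cannot be $\rho$. That would require a long derivation of $B$ from $\Delta_j\cup\{A_m\}$, and no formula in this set has head $B$.
\end{itemize}
This proves the claim.

For the third formula we take instead
\[
\Delta_j=\{\beta_1,\dots,\beta_m,\gamma_0,\dots,\gamma_{k-1}\}\cup\{Q_l:j\le l<k\}.
\]
The only new case has main assumption $\gamma_l$, with $i=0$ and $j\ge1$. Its first minor premise $Q_l$ must itself be an assumption, so $l\ge j$. Its second minor premise comes from a long derivation of $A_m$ from $\Delta_j\cup\{Q_{l-1}\}\subseteq\Delta_{j-1}$. We conclude as for $\zeta_l$.

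Now take a normal proof of one of the three formulas. Remove its last introduction and apply fact~\ref{long}. The result is a long derivation of $A_m$ from $\Delta_{k-1}$, followed by introductions that discharge formulas other than $\beta_1$. By the claim it has at least $N(m,k-1)$ open occurrences of $\beta_1$. The removed rule discharged the same number of occurrences. \qed
\end{proof}

The function maximized in (\ref{psi}) is concave. Its maximum is attained at the unique $y\in[1,x]$ with $x=y(1+\ln y)$.

\begin{corollary}\label{lowercor}
\begin{enumerate}
\item If $m\ge1$ and $n\ge6m$, then $\ln\mu(n,m+1)\ge\frac{m^2}{2}\psi(n/m-5)$.
\item We have $\mu(n)\ge2^{\,n^2/20-O(n)}$, even for tautologies that have classical normal proofs using each assumption at most once.
\item There are tautologies $\varphi$ of length at most $n$ and order at most three with $\mu(\varphi)\ge2^{\,n^2/40-O(n)}$.
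\end{enumerate}
\end{corollary}

\begin{proof}
For item 1, put $x=n/m$ and let $y\in[1,x-5]$ attain $\psi(x-5)$. Choose $d=\lceil y\rceil$ and $k=\lfloor(n-m(d+1))/2\rfloor$. Then
\[
2k\ge n-m(y+2)-1\ge m(x-y-3)\ge2,
\]
and $|\theta_{m,d,k}|\le n$. Moreover $mk-1\ge\frac{m^2}{2}(x-5-y)$ and $d\ge y$, so theorem~\ref{lower} gives the bound.

For item 2, use $\theta'_{m,4,k}$ with $m=\lfloor n/10\rfloor$ and $k=\lfloor(n-10)/4\rfloor$. For item 3, use $\theta''_{m,4,k}$ with $m=\lfloor n/10\rfloor$ and $k=\lfloor n/8\rfloor$. \qed
\end{proof}

\section{Upper bounds for assumption occurrences in \mil}\label{sec:upper}

In $\theta_{m,d,k}$, each repetition costs two occurrences of letters, and only $m$ of the $m+1$ letters contribute a branching factor. We show that an arbitrary tautology is subject to essentially the same two limitations. To do so, we follow one sequence of enlargements of the set of assumptions and bound the branching between consecutive enlargements. Lemmas~\ref{exitlemma} and~\ref{run} construct this sequence. Theorems~\ref{main} and~\ref{general} use it in two different counts.

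Fix a tautology $\varphi$. The \emph{tree} of $\alpha_1\imply\cdots\imply\alpha_r\imply p$ has a root carrying this formula, with the trees of $\alpha_1,\dots,\alpha_r$ as its immediate subtrees. The tree of $\varphi$ thus has $|\varphi|$ nodes. The head and arity of a node are those of its formula. Nodes at even depth, including the root, are \emph{goals}. Nodes at odd depth are \emph{hypotheses}.

A \emph{state} is a set $S$ of goals that contains the root and the grandparent of each of its other members. A hypothesis is \emph{available} in $S$ if its parent is in $S$. Let $\Gamma(S)$ be the set of formulas of the available hypotheses, and write $S+g$ for $S\cup\{g\}$.

For a letter $p$, let $c(S,p)$ be the least number of assumption occurrences, open or discharged, in a long derivation of $p$ from $\Gamma(S)$. It is $\infty$ if there is no such derivation. This number depends only on $\Gamma(S)$ and $p$, and it does not increase when $S$ grows. By the definition of long derivations,
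\begin{equation}\label{rec}
c(S,p)=\min_{\substack{h\text{ available in }S\\ \hd(h)=p}}\Bigl(1+\sum_{g\text{ child of }h}c(S+g,\hd(g))\Bigr).
\end{equation}
We call $c(S+g,\hd(g))$ the \emph{cost} of $g$ in $S$.

\begin{definition}\label{exits}
Let $p$ be a letter of $\varphi$ with $c(S,p)<\infty$. List the letters of $\varphi$ in nondecreasing order of $c(S,\cdot)$, and let $q_1,\dots,q_r=p$ be the part of the list ending at $p$. Put $u_i=c(S,q_i)$, and choose a hypothesis $h_i$ attaining the minimum in (\ref{rec}) for $q_i$. A child $g$ of $h_i$ is \emph{inner} if $\hd(g)\in\{q_1,\dots,q_{i-1}\}$. Otherwise it is an \emph{exit} of $(S,p)$.
\end{definition}

We fix these choices once for each pair $(S,p)$. The $h_i$ are distinct, and every child of $h_1$ is an exit. An inner child with head $q_j$ has cost at most $u_j$.

\begin{lemma}\label{exitlemma}
If $g$ is an exit of $(S,p)$, then $g\notin S$. Moreover, $g$ has a child $w$ whose formula is not in $\Gamma(S)$ and whose head is also the head of some goal.
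\end{lemma}

\begin{proof}
Let $g$ be a child of $h_i$. By (\ref{rec}) and the order of the list,
\[
c(S+g,\hd(g))<u_i\le c(S,\hd(g)).
\]
So $g\notin S$, and an optimal long derivation of $\hd(g)$ from $\Gamma(S+g)$ has an open assumption outside $\Gamma(S)$. This assumption is the formula of a child $w$ of $g$.

By induction on this derivation, each of its assumptions is the formula of a hypothesis, and each minor premise is the formula of a goal. Every assumption occurrence is the main assumption of a sub-derivation whose conclusion is either $\hd(g)$ or the head of a minor premise. Hence $\hd(w)$ is the head of a goal. \qed
\end{proof}

This already gives a version of the familiar upper bound in terms of distinct sub-formulas.

\begin{proposition}\label{subformulas}
If the tautology $\varphi$ has $s$ distinct sub-formulas, then $\sigma(\varphi)\le2^{s^2}$. If it also has order at most two, then $\sigma(\varphi)\le2^s$.
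\end{proposition}

\begin{proof}
Deleting initial premises from the formula of $h_i$ gives $1+\arity(h_i)$ distinct sub-formulas with head $q_i$. Hence $\sum_i(1+\arity(h_i))\le s$. Let $M$ be the maximum of $1$ and the costs of the exits of $(S,p)$. By (\ref{rec}) and induction on $i$, we have $u_i\le M\prod_{j\le i}(1+\arity(h_j))$. Thus $c(S,p)\le2^sM$.

Passing to an exit strictly enlarges the nonempty set $\Gamma(S)$. This can happen at most $s-1$ times in succession, which gives the first bound. At order at most two, no goal other than the root has children, so there are no exits. \qed
\end{proof}

A formula of length $n$ has fewer than $2n$ sub-formulas. By corollary~\ref{lowercor}, the worst case for at most $s$ sub-formulas is therefore $2^{\Theta(s^2)}$. Also, three is the least order at which super-exponential growth occurs.

For sharper bounds we choose among the exits using a weight. Let $\Phi(S)\ge1$ be the product of the arities of all hypotheses, available or not, that have positive arity and no child in $S$. It does not increase when $S$ grows. This weight will pay for the branching at $h_1$.

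\begin{definition}
Let $g_0$ be the root and $S_0=\{g_0\}$. \emph{Round} $t$ is the pair $(S_t,\hd(g_t))$. If this pair has an exit, let $g_{t+1}$ be an exit $g$ maximizing
\[
\frac{c(S_t+g,\hd(g))}{\Phi(S_t+g)},
\]
and put $S_{t+1}=S_t+g_{t+1}$. If it has none, stop and put $R=t$. The goals $g_0,\dots,g_R$ are called \emph{visited}. Set $X_{R+1}=0$ and, for $0\le t\le R$,
\[
X_t=\frac{c(S_t,\hd(g_t))}{\Phi(S_t)},\qquad Y_t=\Phi(S_t)\,(1+X_{t+1}).
\]
\end{definition}

All these numbers are finite, since $\varphi$ is a tautology and exits have finite cost. By lemma~\ref{exitlemma}, the visited goals are distinct, so the process stops. We have $Y_t\ge1$ and
\begin{equation}\label{start}
\sigma(\varphi)\le c(S_0,\hd(g_0))=\Phi(S_0)\,X_0 .
\end{equation}
For $1\le s\le R$, let $w_s$ be a child of $g_s$ given by lemma~\ref{exitlemma}. Its formula lies in $\Gamma(S_s)\setminus\Gamma(S_{s-1})$. Hence $w_1,\dots,w_R$ carry pairwise distinct formulas.

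\begin{lemma}\label{run}
\begin{enumerate}
\item The visited children of any hypothesis have pairwise distinct heads.
\item In round $t$, every exit has cost at most $Y_t$, and $u_1\le Y_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $g_s$ and $g_{t+1}$, with $s\le t$, have the same parent and the same head. Since $g_{t+1}$ is an exit in round $t$, so is $g_s$. But $g_s\in S_t$, contrary to lemma~\ref{exitlemma}. This proves item 1.

By the choice of $g_{t+1}$, an exit $g$ in round $t$ has cost at most $\Phi(S_t+g)X_{t+1}\le Y_t$. If $h_1$ has arity $0$, then $u_1=1\le Y_t$. Suppose it has arity $d\ge1$. All its children are exits, so none of them is in $S_t$. For each of them we thus have $\Phi(S_t+g)=\Phi(S_t)/d$. By (\ref{rec}),
\[
u_1\le1+d\cdot\frac{\Phi(S_t)}{d}\,X_{t+1}\le Y_t .
\]
This proves item 2. \qed
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
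For all $m\ge1$ and $n\ge6m$,
\[
\frac{m^2}{2}\,\psi\Bigl(\frac nm-5\Bigr)\le\ln\mu(n,m+1)\le\ln\sigma(n,m+1)\le\frac{m^2}{2}\,\psi\Bigl(\frac nm+20\Bigr).
\]
\end{theorem}

\begin{proof}
By corollary~\ref{lowercor}, only the last inequality remains. Let $\varphi$ have length at most $n$ and at most $m+1$ letters. For a hypothesis $h$, let $o(h)$ be its number of visited children and $e(h)$ its number of unvisited children. Let $E$ be the sum of the $m$ largest values $e(h)$, or of all of them if there are fewer than $m$ hypotheses. Let $E'$ be the sum of the remaining values, and put
\[
y=E/m+16 .
\]
There are $R+1+E+E'$ goals. Every visited goal has a child: $g_s$ has $w_s$ for $s\ge1$, and the root has one because a letter is not a tautology. So there are at least $R+1$ hypotheses, and
\begin{equation}\label{budget}
2(R+1)+E+E'\le n .
\end{equation}

\emph{The growth in one round.} Fix $t$, use the notation of definition~\ref{exits} for round $t$, and write $Y=Y_t$. Put $U_1=Y$ and $U_i=U_{i-1}+u_i$ for $2\le i\le r$. By lemma~\ref{run}, $U_i\ge u_1+\dots+u_i$. For $i\ge2$, the children of $h_i$ are of three kinds.
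\begin{itemize}
\item Each of the $e(h_i)$ unvisited children, inner or not, has cost at most $U_{i-1}$.
\item The visited inner children have distinct heads among $q_1,\dots,q_{i-1}$. Their total cost is at most $U_{i-1}$.
\item The visited exits have distinct heads, all different from $q_1$. Their total cost is at most $mY$.
\end{itemize}
Since $1\le Y$, equation (\ref{rec}) gives
\[
U_i\le(e(h_i)+2)\,U_{i-1}+(m+1)Y .
\]
Put $Z_i=U_i+(m+1)Y$. Then $Z_2\le(e(h_2)+2m+4)Y$, and $Z_i\le(e(h_i)+2)Z_{i-1}$ for $i\ge3$. If $r\ge2$, it follows that
\[
u_r\le Y\,(e(h_2)+2m+4)\prod_{i=3}^{r}(e(h_i)+2).
\]
There are $r-1\le m$ factors after $Y$. Append factors equal to $2$ until there are exactly $m$. Their sum is at most $E+4m+2\le my$, so the inequality of arithmetic and geometric means gives $u_r\le y^mY$. This also holds for $r=1$, by lemma~\ref{run}. Dividing by $\Phi(S_t)$, we get $X_t\le y^m(1+X_{t+1})$. Therefore
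\begin{equation}\label{Xbound}
X_0\le\sum_{j=1}^{R+1}y^{mj}\le2\,y^{m(R+1)} .
\end{equation}

\emph{The initial weight.} Write $z^+=\max(z,0)$. Every hypothesis satisfies
\[
\arity(h)=e(h)+o(h)\le(e(h)+1)\max(1,o(h))\le(e(h)+1)\,2^{(o(h)-1)^+}.
\]
The product of all the numbers $e(h)+1$ is at most $(E/m+1)^m2^{E'}\le y^m2^{E'}$.

To bound the other factors, regard the visited goals as a tree $T$ in which the parent of a goal is its grandparent in the tree of $\varphi$. Let $T$ have $L$ leaves. The number $\delta(g)$ of children of $g$ in $T$ is the sum of $o(h)$ over the children $h$ of $g$ in the tree of $\varphi$. Since $o(h)=0$ when the parent of $h$ is unvisited,
\[
\sum_h(o(h)-1)^+\le\sum_{g\in T}(\delta(g)-1)^+=L-1 .
\]
We claim that $L-1\le2m+E'$. This is clear if $R=0$. Otherwise each leaf of $T$ is some $g_s$ with $s\ge1$. The formulas of the $w_s$ are distinct, so at most $m+1$ of them are letters. If $g_s$ is a leaf of $T$ and $w_s$ is not a letter, then $w_s$ has children and none of them is visited. Thus $e(w_s)\ge1$. At most $m+E'$ hypotheses have this property, which proves the claim. Altogether,
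\begin{equation}\label{Phibound}
\Phi(S_0)\le y^m\,4^{\,m+E'} .
\end{equation}

\emph{The total.} As $y\ge16$, we have $2\cdot4^m\le y^m$ and $4^{E'}\le y^{mE'/2}$. From (\ref{start}), (\ref{Xbound}), (\ref{Phibound}) and then (\ref{budget}), we obtain
\[
\sigma(\varphi)\le y^{\,m(R+3+E'/2)}\le y^{\,m(n-E+4)/2}.
\]
Finally, $E=m(y-16)$ gives $n-E+4\le m(n/m+20-y)$. Hence
\[
\ln\sigma(\varphi)\le\frac{m^2}{2}\Bigl(\frac nm+20-y\Bigr)\ln y\le\frac{m^2}{2}\,\psi\Bigl(\frac nm+20\Bigr),
\]
as required. \qed
\end{proof}

\begin{corollary}\label{asymptotics}
Let $m\ge1$ and $x=n/m\ge6$. Both $\mu(n,m+1)$ and $\sigma(n,m+1)$ are within a factor $(x+20)^{10m^2}$ of $\exp(m^2\psi(x)/2)$. As $x\to\infty$, both are of the form
\[
\Bigl((1+o(1))\,\frac{x}{\mathrm{e}\ln x}\Bigr)^{mn/2},
\]
uniformly in $m$.
\end{corollary}

\begin{proof}
For $z\ge1$ and $a\ge0$, the point at which $\psi(z+a)$ is attained is at most $z+a$. So $0\le\psi(z+a)-\psi(z)\le a\ln(z+a)$. With theorem~\ref{main}, this gives the first statement.

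The point $y$ at which $\psi(x)$ is attained satisfies $x=y(1+\ln y)$. Hence $y\sim x/\ln x$, and
\[
\psi(x)=x\ln y-x+y=x\,(\ln x-\ln\ln x-1+o(1)).
\]
The second statement follows, since $m^2x=mn$ and $\ln(x+20)=o(x)$. \qed
\end{proof}

When the number of letters is proportional to $n$, the shifts in theorem~\ref{main} are no longer negligible. In this range we use a different count, based on the fact that some hypotheses become available only in late rounds.

\begin{theorem}\label{general}
$2^{\,n^2/20-O(n)}\le\mu(n)\le\sigma(n)\le2^{\,n^2/10+O(n\log n)}$.
\end{theorem}

\begin{proof}
The lower bound is in corollary~\ref{lowercor}. For the upper bound, let $|\varphi|=n$. A goal is \emph{settled} in round $t$ if its head is itself a member of $\Gamma(S_t)$. A settled child of an available hypothesis has cost $1$. The \emph{active} nodes of round $t$ are the available hypotheses with at least two unsettled children, together with these unsettled children. Let $a_t$ be the number of active nodes.

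Fix round $t$, and let $d_i$ be the number of unsettled children of $h_i$. Put $V_0=Y_t$ and $V_i=\max(V_{i-1},u_i)$. Every child of $h_i$ has cost at most $V_{i-1}$, so
\[
V_i\le1+\arity(h_i)+\max(1,d_i)\,V_{i-1}.
\]
We have $\sum_i(1+\arity(h_i))\le n-1$. Also $d\le4^{(d+1)/5}$ for every positive integer $d$. This is checked directly for $d\le4$, and then follows by induction from $5/4<4^{1/5}$. Consequently
\[
u_r\le(Y_t+n-1)\prod_i\max(1,d_i)\le n\,Y_t\,4^{a_t/5}.
\]
It follows that $1+X_t\le2n\,4^{a_t/5}(1+X_{t+1})$. Since $\Phi(S_0)\le2^n$ and $R+1\le n$, inequality (\ref{start}) yields
\begin{equation}\label{active}
\log_2\sigma(\varphi)\le\frac25\sum_{t=0}^{R}a_t+n\log_2(4n).
\end{equation}

We bound the sum by listing pairs of a node and a round in which that node is inactive. Put $b=\lfloor(R+1)/2\rfloor$. For each $s$ with $1\le s\le2b-1$, we list pairs according to the arity of $w_s$.
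\begin{itemize}
\item If $\arity(w_s)\ge2$, we list $w_s$ in the rounds $t<s$, where it is unavailable. We also list two of its children in the rounds $t<\min(s,b)$. This gives $s+2\min(s,b)$ pairs.
\item If $\arity(w_s)=1$, we list $w_s$ in all rounds and its child in the rounds $t<b$. This gives at least $3b$ pairs.
\item If $w_s$ is a letter $q$, we list $w_s$ in all rounds. By lemma~\ref{exitlemma}, some goal has head $q$. We list one such goal in the rounds $t\ge\max(s,b)$, where it is settled. This gives at least $4b-\max(s,b)$ pairs.
\end{itemize}
No pair is listed twice. Indeed, the $w_s$ are distinct nodes, so their children are distinct, and the letters in the third case are distinct. Moreover, goals are listed only before round $b$ in the first two cases, and only from round $b$ on in the third.

Each case gives at least $3s$ pairs if $s\le b$, and at least $4b-s$ pairs if $s>b$. The total is at least
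\[
\sum_{s=1}^{b}3s+\sum_{s=b+1}^{2b-1}(4b-s)=4b^2-b .
\]
There are at most $2b+1$ rounds, and $2bn-4b^2\le n^2/4$. Hence
\[
\sum_{t=0}^{R}a_t\le n(2b+1)-4b^2+b\le\frac{n^2}{4}+2n .
\]
Substituting this in (\ref{active}) completes the proof. \qed
\end{proof}

\section{The same formulas in Sequent Calculus for \mil}\label{sequent}

Theorem~\ref{lower} does not carry over to the cut-free Sequent Calculus, where a left rule can keep a derived letter for later use. Take antecedents to be sets, and let $\Xi=\{\beta_1,\dots,\beta_m\}$. The sequent $\Xi,A_0\Rightarrow A_m$ has a proof with $md$ left rules, which add $A_1,\dots,A_m$ to the antecedent in turn. Each of their left premises is an axiom. Since $\zeta_0=A_0$, we can start from this proof and repeat the following step.
\begin{prooftree}
\AxiomC{$\Xi,\zeta_j\Rightarrow A_m$}
\RightLabel{$\imply$-right}
\UnaryInfC{$\Xi\Rightarrow\zeta_j\imply A_m$}
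\AxiomC{$\Xi,A_0\Rightarrow A_m$}
\RightLabel{$\imply$-left}
\BinaryInfC{$\Xi,\zeta_{j+1}\Rightarrow A_m$}
\end{prooftree}
We obtain a tree-like cut-free proof of $\theta_{m,d,k}$ with $O(kmd)$ inferences. Take $d=4$, with $m$ and $k$ proportional to $n$. These tautologies of length $O(n)$ have cut-free proofs with $O(n^2)$ inferences, while all their normal proofs have size $2^{\Omega(n^2)}$. A prover can thus hold a short cut-free proof and still need super-exponential time to write out any normal deduction tree for the same formula.

\section{Conclusion}

A procedure that searches for tree-like normal proofs in \mil{} must allow $2^{\Omega(n^2)}$ uses of an assumption to be complete for formulas of length $n$, and $2^{O(n^2)}$ uses are enough. The same holds for formulas of order at most three. With one letter a single use suffices. With two letters the number is already $\bigl((1+o(1))\,n/(\mathrm{e}\ln n)\bigr)^{n/2}$. For each fixed number of letters greater than one, the formulas $\theta_{m,d,k}$ attain the worst case up to a polynomial factor.

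For an unrestricted number of letters we have not determined the constant in the exponent. Theorem~\ref{general} places every limit point of $n^{-2}\log_2\mu(n)$ between $1/20$ and $1/10$. We leave open whether this sequence converges and, if it does, what its limit is.

\begin{thebibliography}{99}

\bibitem{BussIemhoff}
S.~R. Buss and R.~Iemhoff.
The depth of intuitionistic cut free proofs.
Manuscript, 2003.
\url{https://mathweb.ucsd.edu/~sbuss/ResearchWeb/intuitcutfree}.

\bibitem{DowekJiang}
G.~Dowek and Y.~Jiang.
Eigenvariables, bracketing and the decidability of positive minimal predicate logic.
\emph{Theoretical Computer Science}, 360:193--208, 2006.

\bibitem{GordeevHaeusler}
L.~Gordeev and E.~H. Haeusler.
NP vs PSPACE.
arXiv:1609.09562, 2016. Cited only for the example in Appendix~C.

\bibitem{Haeusler}
E.~H. Haeusler.
How many times do we need an assumption?
arXiv:1405.0541, 2014.

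\bibitem{Redundant}
E.~H. Haeusler.
Exponentially huge Natural Deduction proofs are redundant: preliminary results on $M_\supset$.
arXiv:2004.10659, 2020.

\bibitem{Hindley}
J.~R. Hindley.
\emph{Basic Simple Type Theory}.
Cambridge University Press, 1997.

\bibitem{Hrubes}
P.~Hrube\v{s}.
A lower bound for intuitionistic logic.
\emph{Annals of Pure and Applied Logic}, 146:72--90, 2007.

\bibitem{Jerabek17}
E.~Je\v{r}\'abek.
Proof complexity of intuitionistic implicational formulas.
\emph{Annals of Pure and Applied Logic}, 168:150--190, 2017. arXiv:1512.05667.

\bibitem{Jerabek25}
E.~Je\v{r}\'abek.
A simplified lower bound for implicational logic.
\emph{Bulletin of Symbolic Logic}, 31(1), 2025. arXiv:2303.15090.

\bibitem{Prawitz}
D.~Prawitz.
\emph{Natural Deduction: A Proof-Theoretical Study}.
Almqvist \& Wiksell, 1965.

\bibitem{Statman}
R.~Statman.
Intuitionistic propositional logic is polynomial-space complete.
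\emph{Theoretical Computer Science}, 9(1):67--72, 1979.

\end{thebibliography}

\end{document}
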